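# Causal Discovery from the Range of Changes

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask what remains of causal discovery from mechanism changes when the changes are not seen one at a time, and all we know is the set of distributions that a system can occupy. We treat discrete variables with positive probabilities. If changing the mechanism of $X$ can alter the marginal of $Y$, then $X$ is an ancestor of $Y$ in every diagram that explains this set, unless the admissible tables of $X$ form a cylinder in log-odds coordinates. This needs no faithfulness, no sparsity, and no statistical independence of the changes. For bounded, influential changes, the set yields the same order graph as local changes at known locations. When the admissible tables fill regions with nonempty interior, we characterize the equivalent diagrams exactly. We also give a consistent algorithm for finding a causal order.

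## 1 Introduction

A single distribution determines a causal diagram at best up to independence equivalence, that is, up to its skeleton and v-structures [Verma and Pearl, 1990]. A changing distribution carries more information. [Tian and Pearl, 2001] studied *transition sequences*, in which each distribution arises from the previous one by a change in the mechanism of one *focal* variable. They showed that a sequence with focal set $F$ leaves two diagrams indistinguishable exactly when the diagrams are independence equivalent and give the same parents to each member of $F$. Such diagrams are called *$F$-transition equivalent*. They named the dependence on local changes as a main limitation of their method.

Locality is easily lost. If a system is observed rarely, every mechanism will have changed between two observations. Later work relaxes the requirement in two main ways. Methods for unknown or sparse shifts [Jaber et al., 2020, Perry et al., 2022] allow several mechanisms to change together. They need the others to stay fixed, and they assume that non-causal conditionals do not stay fixed by accident. Methods based on independent changes [Huang et al., 2020, Guo et al., 2023] allow all mechanisms to change. They need the changes to be statistically independent, and they assume that this independence fails in the wrong direction. Dirichlet-distributed tables show that it need not fail [Geiger and Heckerman, 1997].

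We study what can be learned from a transition sequence after its order, its focal variables and its frequencies have been discarded. What is left is a set of distributions, which we call the *range*. The only trace of modularity in this set is that any admissible table for one variable can be combined with any admissible tables for the others. We show that this trace is enough. If a change has an effect that runs against some other modular explanation of the range, then the effect can be amplified without limit, with either sign, while staying in the range (Theorem 1). A single bounded mechanism therefore orders its variable before everything it influences, however the other mechanisms vary (Theorem 2). Theorems 3–5 describe the resulting equivalence classes.

Free recombination of parameters is an old idea. It defines a *cut* in statistics [Barndorff-Nielsen, 1978], and it underlies weak exogeneity [Engle et al., 1983], meta Markov models [Dawid and Lauritzen, 1993], and the account of causal order in [Hoover, 2001]. The closest causal work is [Dhir et al., 2024], which defines a causal model as a product of sets of conditionals and calls two models distribution-equivalent when their ranges agree. That paper uses priors to separate equivalent models, whereas we ask when the equivalence can occur. A related tension is known in decision theory, between ambiguity and the rectangularity of a set of priors for several information partitions [Ellis, 2018]. There the sets are convex and each row of a table varies separately. We assume neither.

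## 2 Repertoires and Cuts

Let $V=\{V_1,\ldots,V_n\}$ be variables with finitely many states, at least two each. All distributions and conditional probability tables are strictly positive. A set of them is *closed* if it contains its strictly positive limit points. For $S\subseteq V$, let $L(S)$ be the space of real functions of the joint state that depend only on $S$. We regard the marginal $P_S$ as a member of $L(S)$, with $P_\emptyset=1$.

We write $Fam(X)=\{X\}\cup Pa(X)$. Each variable counts as its own ancestor and descendant. A set is *ancestral* if it contains the parents of its members.

**Definition 1 (Range)** *A changing model $M=\langle G,\mathcal R\rangle$ consists of a DAG $G$ and, for each $V_i$, a nonempty closed set $\mathcal R_i$ of tables $\theta_i(v_i|pa_i)$, called its repertoire. The range of $M$ is*

$$\mathcal P(M)=\Big\{\prod_i\theta_i(v_i|pa_i)\;:\;\theta_i\in\mathcal R_i\Big\}.$$

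*A diagram is compatible with a set $\mathcal P$ if some changing model on that diagram has range $\mathcal P$.*

A range is closed, because the tables are continuous functions of the distribution. A variable is *focal* if its repertoire has more than one member. A *change at $X$* is a pair of distributions in the range whose tables differ only at $X$.

To see how a range is observed, let each step of a transition sequence pick a variable $V_i$ uniformly and redraw its table from a law with support $\mathcal R_i$. Record the distribution at any fixed infinite set of times, however sparse. These *snapshots* are almost surely dense in $\mathcal P(M)$. Indeed, whatever the past, the $n$ steps before a recording reach a given relatively open subset of $\mathcal P(M)$ with probability bounded away from zero. Any other process with dense snapshots serves equally well, including one whose changes are strongly correlated.

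**Definition 2 (Cut)** *The splice of $P$ and $Q$ at $S$ is $[P,Q]_S=Q_S\,P/P_S$. A set $S$ is a cut of $\mathcal P$ if $[P,Q]_S\in\mathcal P$ for all $P,Q\in\mathcal P$.*

The splice takes the marginal of $S$ from $Q$ and the conditional given $S$ from $P$. Every ancestral set of a compatible diagram is a cut. Conversely, if all initial segments of an ordering are cuts of a closed set $\mathcal P$, then the complete diagram for that ordering is compatible with $\mathcal P$, since splicing at successive segments assembles any choice of conditionals.

For example, let $X\to Y$ be binary, with

$$P(X{=}1)\in[0.4,0.6],\quad P(Y{=}1|X{=}0)\in[0.1,0.3],\quad P(Y{=}1|X{=}1)\in[0.7,0.9].$$

This range has interior. It therefore contains pairs that differ only in $P(X)$ under the causal factorization, and also pairs that differ only in $P(Y)$ under the reverse one. Invariances alone favor neither direction. Now take $P$ with parameters $(0.6,0.1,0.7)$ and $Q$ with parameters $(0.6,0.3,0.9)$. The splice $[P,Q]_{\{Y\}}$ gives $X=1$ the probability $0.66\cdot\frac{21}{23}+0.34\cdot\frac13>0.7$. So $\{Y\}$ is not a cut, and $Y\to X$ is not compatible.

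We will use the following linear description of splices. Fix $P$ and two sets $S,T$, and put $I=S\cap T$. For the inner product $\langle f,g\rangle=E_P[fg]$, the operators

$$A=E_P[\,\cdot\,|S],\qquad B=E_P[\,\cdot\,|T]$$

are the orthogonal projections onto $L(S)$ and $L(T)$. The operator $ABA$ is self-adjoint, has eigenvalues in $[0,1]$, and fixes exactly $L(S)\cap L(T)=L(I)$. If $Q=P(1+f)$, then

$$[P,Q]_S=P(1+Af),\qquad [P,Q]_T=P(1+Bf). \tag{1}$$

The next proof uses alternating conditional expectations, as [Burkholder, 1961] did for sufficient statistics.

**Lemma 1 (Intersection)** *If $S$ and $T$ are cuts of a closed set $\mathcal P$, then so is $I=S\cap T$.*

*Proof:* Let $P$ and $Q=P(1+f)$ be in $\mathcal P$. By Eq. (1), $P(1+(ABA)^kf)\in\mathcal P$ for all $k$. The limit is the positive distribution $P(1+E_P[f|I])=[P,Q]_I$. □

## 3 Extrapolating a Change

In this section $S$ and $T$ are cuts of a closed set $\mathcal P$, and $I=S\cap T$. A *fiber* $\mathcal F$ consists of all members of $\mathcal P$ that share one marginal on $I$. It is closed, and $S$ and $T$ are cuts of it.

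The *tilt* of $P$ by a function $u$ is

$$P^{u}=P\,e^{u}/E_P[e^{u}|I].$$

Tilting preserves the marginal on $I$. We have $(P^u)^{u'}=P^{u+u'}$, and $P^u=P$ for $u\in L(I)$. Hence

$$\Lambda_T=\{u\in L(T): P^{tu}\in\mathcal F\text{ for all }P\in\mathcal F\text{ and all real }t\}$$

is a linear space containing $L(I)$. Define $\Lambda_S$ likewise. Every statement below also holds with $S$ and $T$ exchanged.

**Theorem 1 (Extrapolation)** *Let $P,Q\in\mathcal F$ and $P'=[P,Q]_S$. Then $\log(P'_T/P_T)\in\Lambda_T$.*

In words, if a splice at $S$ multiplies the marginal of $T$ by some ratio, then every real power of that ratio can be applied to every member of the fiber. No smoothness or connectedness of $\mathcal P$ is assumed. We first prove a linear version, then an infinitesimal version, and then the theorem.

**Lemma 2** *Let $A,B$ be orthogonal projections in a finite-dimensional Euclidean space. Let $K$ be a closed set containing $0$ such that*

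$$Ax+(1-A)y\in K\quad\text{and}\quad Bx+(1-B)y\in K\qquad\text{for all }x,y\in K.$$

*Suppose that $Az=z$, that $z$ is orthogonal to $\operatorname{im}A\cap\operatorname{im}B$, and that $z-Bz\in K$. Then $tBz\in K$ for all real $t$.*

*Proof:* Since $0\in K$, each of $A$, $B$ and $1-B$ maps $K$ into $K$. Let $K_B=K\cap\operatorname{im}B$, and let $\Gamma$ be the set of vectors $\gamma$ with $K_B\pm\gamma\subseteq K_B$. This is a closed additive group contained in $K_B$. We claim that

$$d\in K,\ Bd=0\quad\Longrightarrow\quad BAd\in\Gamma. \tag{2}$$

For $y\in K_B$ we have $y+d=By+(1-B)d\in K$. Combining $y+d$ and $y$ through $A$, in both orders, shows that $y+Ad$ and $y+d-Ad$ are in $K$. Applying $B$ gives $y\pm BAd\in K_B$, which proves (2).

Put $u=Bz$, $N=BAB$ and $D=N(1-N)$. Taking $d=z-Bz$ in (2) gives $(1-N)u\in\Gamma$. For $x\in K_B$ we have $Nx\in K_B$, and taking $d=(1-B)Ax$ in (2) gives $Dx\in\Gamma$. Therefore

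$$D^jN^k(1-N)u\in\Gamma\qquad(j\ge1,\ k\ge0). \tag{3}$$

The vector $u=BAz$ lies in $\operatorname{im}BA$, which equals $\operatorname{im}N$ because $N=(BA)(BA)^*$. A vector $e$ fixed by $N$ lies in $\operatorname{im}A\cap\operatorname{im}B$, so $\langle u,e\rangle=\langle z,e\rangle=0$. Thus the eigenvalues of $N$ on $H=\operatorname{span}\{N^ku:k\ge0\}$ lie strictly between $0$ and $1$. It follows that $1-N$ and $D$ are invertible on $H$, and $\|D\|\le1/4$.

For each $j$, the vectors in (3) with $0\le k<\dim H$ form a basis of $H$, and these bases shrink to zero as $j$ grows. So $\Gamma$ contains arbitrarily fine lattices in $H$. Since $\Gamma$ is closed, $H\subseteq\Gamma\subseteq K$. □

Call $z$ *tangent at $P\in\mathcal F$* if there are $P^{(k)}\in\mathcal F$ and positive $\epsilon_k\to0$ with $P^{(k)}=P(1+\epsilon_kz+o(\epsilon_k))$.

**Lemma 3** *If $z\in L(S)$ is tangent at $P$, then $E_P[z|T]\in\Lambda_T$. The same conclusion holds for every $z\in\Lambda_S$ and every $P\in\mathcal F$.*

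*Proof:* Fix $P^{(k)}$ and $\epsilon_k$ as in the definition, and put $u=E_P[z|T]$. For $R\in\mathcal F$, let $K(R)$ be the set of functions $f$ for which $\mathcal F$ contains a sequence $R(1+\epsilon_kf+o(\epsilon_k))$. This set contains $0$. It is closed, being the zero set of the Lipschitz function

$$f\mapsto\limsup_k\ \operatorname{dist}\big(f,\{(R'/R-1)/\epsilon_k:R'\in\mathcal F\}\big).$$

Splicing two sequences with directions $f$ and $g$ at $S$ gives a sequence with direction $E_R[f|S]+g-E_R[g|S]$, and similarly at $T$. So $K(R)$ satisfies the hypotheses on $K$ in Lemma 2, with the inner product and projections of $R$.

Let $C$ be the set of $T$-marginals of members of $\mathcal F$. Take any $c\in C$ and put $R=cP/P_T\in\mathcal F$. Then $E_R[z|T]=u$, whatever $c$ is. The distributions $cP^{(k)}/P^{(k)}_T\in\mathcal F$ show that $z-u\in K(R)$. Let $h=E_R[z|I]$. Lemma 2, applied to $z-h$, gives $\pm(u-h)\in K(R)$. Taking $T$-marginals, we find that $C$ contains sequences

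$$c\,\big(1\pm\epsilon_k(u-h)+o(\epsilon_k)\big). \tag{4}$$

Now let $\hat C=\{\log c+g:c\in C,\ g\in L(I)\}$. This subset of $L(T)$ is closed, since it is the preimage of $\mathcal F$ under the continuous map $\phi\mapsto P^{\phi-\log P_T}$. By (4), $\operatorname{dist}(\phi\pm\epsilon_ku,\hat C)=o(\epsilon_k)$ for every $\phi\in\hat C$.

We finish with the invariance argument of [Nagumo, 1942]. For $\phi\in\hat C$, the function $\delta(t)=\operatorname{dist}(\phi+tu,\hat C)$ is Lipschitz. Using a point of $\hat C$ nearest to $\phi+tu$, we get $\delta(t\pm\epsilon_k)\le\delta(t)+o(\epsilon_k)$. Hence $\delta'=0$ wherever it exists, and $\delta\equiv\delta(0)=0$.

Thus $\hat C$ is invariant under translation by $tu$. For any $R'\in\mathcal F$, the $T$-marginal of $(R')^{tu}$ therefore lies in $C$, and its conditional given $T$ is that of $R'$. Since $T$ is a cut, $(R')^{tu}\in\mathcal F$. This proves $u\in\Lambda_T$.

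Finally, if $z\in\Lambda_S$, the curve $P^{\epsilon z}$ shows that $z-E_P[z|I]$ is tangent at $P$. The second assertion follows because $L(I)\subseteq\Lambda_T$. □

*Proof of Theorem 1:* For $z\in\Lambda_S$ and $R=(P')^{tz}$, Lemma 3 gives

$$\tfrac{d}{dt}\log R_T=E_R[z|T]-E_R[z|I]\in\Lambda_T.$$

Integrating, $\log\big(((P')^z)_T/P'_T\big)\in\Lambda_T$. It is therefore enough to find $z\in\Lambda_S$ such that $(P')^z$ has $T$-marginal $P_T$.

The tilts of $P'$ by $\Lambda_S$ form the closed set $\{R:R_I=P_I,\ \log(R/P')\in\Lambda_S\}$. The function $R\mapsto E_P[\log R]$ tends to $-\infty$ at the boundary of the simplex, so it attains a maximum on this set, say at $P''$. Write $P''=P(1+f)$, where $f\in L(S)$. Differentiating along $(P'')^{tg}$ for $g\in\Lambda_S$, and using $P''_I=P_I$, gives $E_P[g]=E_{P''}[g]$. That is, $f$ is orthogonal to $\Lambda_S$ under $P$.

Let $A,B$ be the projections under $P$. By Lemma 3, $B\Lambda_S\subseteq\Lambda_T$ and $A\Lambda_T\subseteq\Lambda_S$. So $\Lambda_S$ is invariant under $ABA$, and every eigencomponent of $f$ for $ABA$ is orthogonal to $\Lambda_S$.

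Suppose that $Bf\ne0$. Then $\langle ABAf,f\rangle=\|Bf\|^2>0$. Let $\lambda>0$ be the largest eigenvalue at which $f$ has a nonzero component $y$. We have $y\in L(S)$, and $\lambda<1$ because $L(I)\subseteq\Lambda_S$. By Eq. (1), $\mathcal F$ contains

$$P(1+(ABA)^kf)=P(1+\lambda^ky+o(\lambda^k)),$$

so $y$ is tangent at $P$. Lemma 3 gives $By\in\Lambda_T$, and then $\lambda y=ABy\in\Lambda_S$. This contradicts $y\perp\Lambda_S$. Hence $Bf=0$, which says that $P''_T=P_T$. □

## 4 Indistinguishability without Locality

We now return to a changing model $M=\langle G,\mathcal R\rangle$ with range $\mathcal P$. The tilt of a table $\theta$ by a function $u(x,pa)$ is the table $\theta^u(x|pa)\propto\theta(x|pa)e^{u(x,pa)}$.

**Definition 3 (Cylinder)** *A repertoire $\mathcal R_X$ is a cylinder if there is a function $u(x,pa)$, not a function of $pa$ alone, such that $\theta^{tu}\in\mathcal R_X$ for all $\theta\in\mathcal R_X$ and all real $t$.*

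In log-odds coordinates, a cylinder is a union of complete parallel lines. A repertoire whose entries are bounded away from zero, which we call *bounded*, is not a cylinder. Neither is a countable repertoire, nor the set of all tables with one small open ball removed.

### 4.1 Extracting causal order

**Lemma 4** *Let $U$ and $U\cup\{X\}$ be ancestral in $G$, with $X\notin U$ and $I\subseteq U$. Suppose that a fiber over $I$ is invariant under tilting by all multiples of some $u\in L(U\cup\{X\})\setminus L(U)$. Then $\mathcal R_X$ is a cylinder.*

*Proof:* The table of $X$ does not affect the marginal on $I$, so every $\theta\in\mathcal R_X$ occurs in some member $P$ of the fiber. Under $P^{tu}$, the conditional of $X$ given $U=s$ is proportional to $\theta(x|pa)e^{tu(x,s)}$. Since $P^{tu}\in\mathcal P$, this conditional is a table in $\mathcal R_X$. So for a fixed state $x_0$, the difference $u(x,s)-u(x_0,s)$ depends on $s$ only through $pa$, and it satisfies Definition 3. □

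**Theorem 2 (Causal Order)** *Suppose that $\mathcal R_X$ is not a cylinder. Then no change at $X$ alters the marginal of a cut that omits $X$. Consequently, if some change at $X$ alters the marginal of $Y$, then $X$ is an ancestor of $Y$ in every diagram compatible with $\mathcal P$.*

*Proof:* Let $T$ be a cut omitting $X$. Let $U$ be the set of nondescendants of $X$ in $G$, and put $S=U\cup\{X\}$, so that $I=S\cap T\subseteq U$. A change at $X$ has the form $P'=P(1+f)$, with $f\in L(S)$ and $f\perp L(U)$. In particular, $P$ and $P'$ lie in one fiber.

Suppose that $P'_T\ne P_T$, that is, $Bf\ne0$. The splice $[P,P']_T=P(1+Bf)$ has $S$-marginal $P_S(1+ABf)$. Theorem 1, with $S$ and $T$ exchanged, gives $\log(1+ABf)\in\Lambda_S$. This function is not in $L(U)$, because $\langle ABf,f\rangle=\|Bf\|^2>0$ while $f\perp L(U)$. By Lemma 4, $\mathcal R_X$ is a cylinder, a contradiction.

For the last assertion, take $T$ to be the set of ancestors of $Y$ in a compatible diagram. □

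Theorem 2 puts no condition on the other repertoires or on the competing model. Its one hypothesis cannot be dropped. The set of all $2\times2$ distributions with a given odds ratio other than $1$ is compatible with both $X\to Y$ and $Y\to X$, and all the repertoires involved are cylinders. This is the familiar symmetry between prospective and retrospective logistic models [Prentice and Pyke, 1979].

[Tian and Pearl, 2001] assume that each observed change alters the marginal of every descendant. We need only the following weaker form.

**Definition 4 (Influential Model)** *A changing model is influential if, for every focal $X$ and every descendant $Y$ of $X$, including $X$ itself, at least one change at $X$ alters the marginal of $Y$.*

This holds automatically when all repertoires have nonempty interior. The effect on $Y$ is a polynomial in the old and new tables. Tables that copy a signal along a directed path show that the polynomial is nonzero, so it cannot vanish on an open set.

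**Theorem 3 (Recovering Transition Equivalence)** *Let $M$ be influential, with focal set $F$ and with no cylinder among its repertoires.*

1. *If $M'=\langle G',\mathcal R'\rangle$ is also influential and without cylinders, and has the same range, then its focal set is $F$, and each member of $F$ has the same descendants in $G$ and $G'$. If $G$ and $G'$ are independence equivalent, they are $F$-transition equivalent.*
2. *Every diagram that is $F$-transition equivalent to $G$ is compatible with $\mathcal P$.*
3. *Suppose that $F=V$, and that for each arrow $X\to Y$ of $G$ some table in $\mathcal R_Y$ depends on $X$. Then $G$ is a subgraph of every compatible diagram.*

*Proof:* (1) Let $X\in F$, and take a change at $X$ that alters its marginal. The proper ancestors of $X$ in $G'$ form a cut omitting $X$, so their joint marginal stays fixed by Theorem 2. The $G'$-table of $X$ must therefore change, and $X$ is focal in $M'$. By Theorem 2 again, descendants of $X$ in $G$ are descendants in $G'$. The reverse inclusions follow by symmetry. If the skeletons agree, so do the parents of $X$, which are its neighbors that are not descendants.

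(2) Every member of $\mathcal P$ factorizes over such a diagram $G'$, and a variable $X\in F$ has the same table in both factorizations. A change at $X$ multiplies the distribution by the ratio of the new table to the old, so it leaves the other $G'$-tables fixed. Any two members of $\mathcal P$ are joined by such changes. Hence the $G'$-tables outside $F$ are constant on $\mathcal P$, and those in $F$ vary freely over their repertoires.

(3) Let $G'$ be compatible. By Theorem 2, a topological order of $G'$ is also one of $G$. For each $P\in\mathcal P$, the conditional of $Y$ given its predecessors then equals both its $G$-table and its $G'$-table. So the $G$-tables of $Y$ depend only on parents of $Y$ in $G'$. □

Under influentiality, the tags, buckets and marked order graph of [Tian and Pearl, 2001] are functions of the focal variables and their descendant sets. Within the class of Theorem 3, the range thus determines the marked order graph that one would get by changing each focal variable separately at a known location.

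### 4.2 Restoring locality

Without influentiality, several diagrams may remain compatible. We show next that they can then be made to agree on a fully local history, so that any list of snapshots can be filled in to a transition sequence that both of them explain. The construction is modeled on Schreier's refinement of two chains of subgroups.

**Theorem 4 (Common Transition Sequence)** *Suppose that no repertoire of $M$ is a cylinder, and let $G'$ be any diagram compatible with $\mathcal P$. Then any $P,Q\in\mathcal P$ are joined by at most $n^2$ steps within $\mathcal P$, each of which changes a single table of $G$ and a single table of $G'$.*

*Proof:* Let $S_0\subset\cdots\subset S_n$ and $T_0\subset\cdots\subset T_n$ be the initial segments of topological orders of $G$ and $G'$. Fix $S=S_i$, $T=T_j$, $I=S\cap T$ and a fiber. If $u\in\Lambda_T\setminus L(I)$, the last variable on which $u$ depends, in the order of $G$, lies outside $S$. Lemma 4 would make its repertoire a cylinder. So $\Lambda_T=L(I)$, and Theorem 1 shows that splicing at $S$ within a fiber preserves the $T$-marginal.

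Apply this to $P$ and $[P,Q]_T=P(1+Bf)$, where $Q=P(1+f)$ is in the fiber of $P$. We get $BABf=0$, so $\|ABf\|^2=\langle BABf,f\rangle=0$. Hence splicing at $T$ within a fiber also preserves the $S$-marginal.

For arbitrary $P,Q\in\mathcal P$, replace $P$ by $[P,Q]_I$. This lies in the fiber of $Q$ by Lemma 1, and the replacement changes neither splice. We obtain

$$([P,Q]_S)_T=P_T\,Q_I/P_I,\qquad([P,Q]_T)_S=P_S\,Q_I/P_I. \tag{5}$$

Write $P_{ij}$ for the marginal of $P$ on $S_i\cap T_j$, and form the $n\times n$ array

$$\varphi_{ij}(P)=\frac{P_{ij}\,P_{i-1,j-1}}{P_{i-1,j}\,P_{i,j-1}}.$$

The product of row $i$ is the $i$th table in $G$, and the product of column $j$ is the $j$th table in $G'$.

By Eq. (5), the marginal of $[P,Q]_{S_k}$ on $S_i\cap T_j$ is $Q_{ij}$ for $i\le k$, and is $P_{ij}Q_{kj}/P_{kj}$ for $i\ge k$. So this splice takes its first $k$ rows from $Q$ and its other rows from $P$. Splices at $T_k$ act on columns in the same way. Hence $Q'=[[P,Q]_{S_i},P]_{S_{i-1}}$ takes only row $i$ from $Q$, and $[[P,Q']_{T_j},P]_{T_{j-1}}$ takes only entry $(i,j)$ from $Q$. Replacing the entries one at a time leads from $P$ to $Q$, and each step changes one row product and one column product. □

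### 4.3 Repertoires with interior

We now allow cylinders, and suppose that every repertoire has nonempty interior in its space of tables. Call a variable *constrained* if its repertoire is not the whole space. The next theorem says exactly which members of the independence-equivalence class survive.

**Theorem 5 (Range Equivalence)** *Suppose that every repertoire of $M$ has nonempty interior, and let $G'$ be independence equivalent to $G$. Then $G'$ is compatible with $\mathcal P$ if and only if, for every constrained variable $Z$, there is a variable $Z'$ such that*

1. *$Fam_{G'}(Z')=Fam_G(Z)$, and*
2. *$\mathcal R_Z$ is invariant under tilting by every function of $Fam_G(Z)\setminus\{Z'\}$.*

The second condition is vacuous when $Z'=Z$.

*Proof:* We use induction on the number of arrows of $G$ that are reversed in $G'$. If there are none, both sides hold. Otherwise we select an arrow as in [Chickering, 1995]. In a topological order of $G$, let $Y$ be the first head of a reversed arrow, and let $X$ be the last tail of a reversed arrow into $Y$. Put $W=Pa_G(X)$.

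We check that $Pa_G(Y)=W\cup\{X\}$. An arrow $Z\to X$ is not reversed, so $G'$ contains $Z\to X\leftarrow Y$. The v-structures agree, so $Z$ and $Y$ are adjacent, and acyclicity gives $Z\to Y$ in $G$. Conversely, a parent $Z\ne X$ of $Y$ is adjacent to $X$, again because the v-structures agree. If $X\to Z$ in $G$, then neither $X\to Z$ nor $Z\to Y$ is reversed, and $G'$ has a cycle. So $Z\to X$.

Thus $X\to Y$ is a covered arrow, and reversing it gives an independence-equivalent DAG $G''$ [Chickering, 1995]. In $G'$, the variable $X$ is a child of every member of $W\cup\{Y\}$. Consider the condition

$$X\text{ is unconstrained, and }\mathcal R_Y\text{ is invariant under tilting by }L(W\cup\{Y\}). \tag{6}$$

We show that each side of the theorem implies (6), and that under (6) the two sides are equivalent.

*The criterion implies (6).* If $Fam_{G'}(Z')=Fam_G(Z)$, then in $G'$ the variable $Z'$ is a child of all other members of this family. For both $Z=X$ and $Z=Y$, this forces $Z'=X$. Since $Y\in Fam_{G'}(X)\setminus Fam_G(X)$, the variable $X$ cannot be constrained. The invariance in (6) is condition 2 if $Y$ is constrained, and is trivial otherwise.

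*Compatibility implies (6).* Let $U$ be the set of proper ancestors of $X$ in $G$. No arrow inside $U\cup\{X\}$ is reversed. So $T=U\cup\{Y\}$ is the intersection of the $G$-ancestral set $U\cup\{X,Y\}$ with the set of proper ancestors of $X$ in $G'$. By Lemma 1, $T$ is a cut. So is $S=U\cup\{X\}$, and $I=U$. Fix a fiber, that is, fix the tables on $U$.

Let $P$ in the fiber have interior tables at $X$ and $Y$, and let $z$ be the indicator of $\{W=w_0,X=x_0\}$. A small tilt $P^{\epsilon z}$ changes only the table of $X$ and stays in the fiber, so $z-E_P[z|I]$ is tangent. Lemma 3 gives

$$\mathbf 1[w=w_0]\,P(x_0|w_0,y)\in\Lambda_T.$$

As the two interior tables vary, $P(x,y|w)$ ranges over an open set, and so does the vector $(P(x_0|w_0,y))_y$. Since $\Lambda_T$ is a linear space, it contains $L(W\cup\{Y\})$. Every table in $\mathcal R_Y$ occurs in the fiber, so $\mathcal R_Y$ has the invariance in (6).

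Now apply the second assertion of Lemma 3, with $S$ and $T$ exchanged, to the indicator of $\{W=w_0,Y=y_0\}$. It gives $\mathbf 1[w=w_0]\,\theta_Y(y_0|w_0,x)\in\Lambda_S$ for every $\theta_Y\in\mathcal R_Y$. These functions span $L(W\cup\{X\})$. So the table of $X$ can be tilted arbitrarily, and $X$ is unconstrained.

*The inductive step.* Assume (6). The set of admissible conditionals $P(x,y|w)$ is then invariant under multiplying by a positive function of $(w,x)$ or of $(w,y)$ and renormalizing. In particular, $P(y|w)$ can be replaced arbitrarily while $P(x|w,y)$ is held fixed. So $\mathcal P$ is the range of a model $M''$ on $G''$. In this model $Y$ is unconstrained, $X$ is constrained exactly when $Y$ was, and the other repertoires are unchanged. All its repertoires have interior, because the two factorizations of $P(x,y|w)$ are related by a homeomorphism.

The criterion for $M''$ is equivalent to the criterion for $M$. For variables other than $X$ and $Y$ the requirements are identical. If $Y$ is constrained in $M$, each criterion adds only that $Fam_{G'}(X)=W\cup\{X,Y\}$, and otherwise neither adds anything. The induction hypothesis for $M''$ completes the proof. □

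With no constrained variable, Theorem 5 reduces to independence equivalence. At the other extreme, suppose that every repertoire excludes at least one table. Then (6) can never hold, and $G$ is the only compatible diagram in its independence-equivalence class. The learner does not need to know which tables are excluded.

## 5 Learning a Causal Order from Snapshots

In this section the repertoires are bounded, so $\mathcal P$ is compact. For a compact set $K$ of functions of the joint state, let

$$\omega(K)=E\max_{f\in K}\sum_v g(v)f(v)$$

be its Gaussian width, where the $g(v)$ are independent standard normal variables. For a compact set $\mathcal Q$ of distributions, define

$$\operatorname{score}_{\mathcal Q}(S)=\omega\{\log P_S:P\in\mathcal Q\}+\omega\{\log(P/P_S):P\in\mathcal Q\}.$$

The score measures how widely the marginal of $S$ and the conditional given $S$ vary. It plays the part of the count of changed mechanisms in [Perry et al., 2022], and it remains informative when all mechanisms change.

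**Algorithm 1 (Ordering by Width)**
*Input: a finite set $\mathcal Q$ of estimated snapshots.*
*Output: an ordering of $V$.*

1. *Let $U=V$, and start with an empty list.*
2. *While $U$ is nonempty, choose $X\in U$ minimizing $\operatorname{score}_{\mathcal Q}(U\setminus\{X\})$, put $X$ at the front of the list, and remove it from $U$.*

**Theorem 6 (Consistency)** *We have $\operatorname{score}_{\mathcal P}(S)\ge\omega\{\log P:P\in\mathcal P\}$, with equality if and only if $S$ is a cut. If $\mathcal Q_k\to\mathcal P$ in Hausdorff distance, then for all large $k$ every initial segment of the output of Algorithm 1 on $\mathcal Q_k$ is a cut. The output then places $X$ before $Y$ whenever $X\ne Y$ and some change at $X$ alters the marginal of $Y$.*

*Proof:* For a fixed $g$, let $h_1(g)$ and $h_2(g)$ be the two maxima in the score, and let $h(g)=\max_{P\in\mathcal P}\sum_v g(v)\log P(v)$. Clearly $h_1+h_2\ge h$, with equality if $S$ is a cut.

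Conversely, if the expectations agree, continuity gives $h_1+h_2=h$ everywhere. Take $g=R=[P,Q]_S$ with $P,Q\in\mathcal P$. Then $h(R)=h_1(R)+h_2(R)\ge\sum_vR(v)\log R(v)$. By Gibbs' inequality, the only distribution that can attain this value is $R$. So $R\in\mathcal P$.

If $U$ is a nonempty cut and $X$ is its last member in a topological order of $G$, then $U\setminus\{X\}$ is the intersection of $U$ with an initial segment. It is a cut by Lemma 1. The finitely many scores under $\mathcal Q_k$ converge to those under $\mathcal P$, so for large $k$ every cut scores below every non-cut. The algorithm therefore moves from cut to cut. The last assertion follows from Theorem 2. □

For instance, let the snapshots be dense in $\mathcal P$, and at stage $k$ estimate each of the first $k$ from $m_k$ independent samples, with $m_k/\log k\to\infty$. Hoeffding's inequality and the Borel–Cantelli lemma give the required convergence almost surely. The algorithm uses no time stamps, focal variables or significance levels.

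## 6 Consequences for Bayesian Scoring

Bayesian scores, including the one in [Tian and Pearl, 2001], commonly assume *global parameter independence*: the tables of different variables are independent under the prior. The same assumption describes the exchangeable processes of [Guo et al., 2023].

**Theorem 7** *Let $G$ and $G'$ carry globally independent priors on positive tables, and let $\mathcal R_i$ be the support of the prior for $V_i$ in $G$. If the two priors give the same marginal likelihood to every dataset, then $G'$ is compatible with the range of $\langle G,\mathcal R\rangle$.*

*Proof:* The marginal likelihoods are the moments of the induced law of $P$, and they determine this law because the simplex is bounded. By global independence, the support of the law among positive distributions is the range generated by the supports of the tables. This holds for both diagrams. □

Theorems 2–5 therefore apply to priors. In particular, if the supports have interior and none is the whole space, no other independence-equivalent diagram reproduces the marginal likelihoods of $G$ under any globally independent prior. For these priors, the law of the exchangeable data identifies the direction of every arrow without a faithfulness assumption on the changes. The argument is silent about priors of full support, which include the Dirichlet priors.

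## 7 Conclusion

Local changes are not needed to identify causal order. It is enough that the mechanisms can be recombined freely and that their admissible tables do not form cylinders. Our results assume discrete variables, positive probabilities and no hidden common causes, and they concern identification and consistency. We prove no rate of convergence, and filling a range may take a number of snapshots exponential in its dimension. How few snapshots suffice for a sparse diagram remains open.

## References

[Barndorff-Nielsen, 1978] O. Barndorff-Nielsen. *Information and Exponential Families in Statistical Theory*. Wiley.

[Burkholder, 1961] D. L. Burkholder. Sufficiency in the undominated case. *Annals of Mathematical Statistics*, 32.

[Chickering, 1995] D. M. Chickering. A transformational characterization of equivalent Bayesian network structures. *UAI*.

[Dawid and Lauritzen, 1993] A. P. Dawid and S. L. Lauritzen. Hyper Markov laws in the statistical analysis of decomposable graphical models. *Annals of Statistics*, 21.

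[Dhir et al., 2024] A. Dhir, S. Power, and M. van der Wilk. Bivariate causal discovery using Bayesian model selection. *ICML*.

[Ellis, 2018] A. Ellis. On dynamic consistency in ambiguous games. *Games and Economic Behavior*, 111.

[Engle et al., 1983] R. F. Engle, D. F. Hendry, and J.-F. Richard. Exogeneity. *Econometrica*, 51.

[Geiger and Heckerman, 1997] D. Geiger and D. Heckerman. A characterization of the Dirichlet distribution through global and local parameter independence. *Annals of Statistics*, 25.

[Guo et al., 2023] S. Guo, V. Tóth, B. Schölkopf, and F. Huszár. Causal de Finetti: On the identification of invariant causal structure in exchangeable data. *NeurIPS*.

[Hoover, 2001] K. D. Hoover. *Causality in Macroeconomics*. Cambridge University Press.

[Huang et al., 2020] B. Huang, K. Zhang, J. Zhang, J. Ramsey, R. Sanchez-Romero, C. Glymour, and B. Schölkopf. Causal discovery from heterogeneous/nonstationary data. *Journal of Machine Learning Research*, 21.

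[Jaber et al., 2020] A. Jaber, M. Kocaoglu, K. Shanmugam, and E. Bareinboim. Causal discovery from soft interventions with unknown targets: Characterization and learning. *NeurIPS*.

[Nagumo, 1942] M. Nagumo. Über die Lage der Integralkurven gewöhnlicher Differentialgleichungen. *Proceedings of the Physico-Mathematical Society of Japan*, 24.

[Perry et al., 2022] R. Perry, J. von Kügelgen, and B. Schölkopf. Causal discovery in heterogeneous environments under the sparse mechanism shift hypothesis. *NeurIPS*.

[Prentice and Pyke, 1979] R. L. Prentice and R. Pyke. Logistic disease incidence models and case-control studies. *Biometrika*, 66.

[Tian and Pearl, 2001] J. Tian and J. Pearl. Causal discovery from changes. *UAI*.

[Verma and Pearl, 1990] T. Verma and J. Pearl. Equivalence and synthesis of causal models. *UAI*.
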